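\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}

\title[State-Dependent Friction for Heavy Tails]{State-Dependent Friction Can Make Kinetic Langevin Dynamics Geometrically Ergodic for Tails $\exp(-|q|^{a})$ Exactly When $a\geq 2/3$}
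\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fast kinetic Langevin dynamics can converge to its Gibbs distribution when the friction coefficient may depend on the position. For a smooth potential with $q\cdot\nabla V\asymp|q|^{a}$ at infinity, constant friction converges exponentially only if $a\geq1$. We prove that a friction of size $|q|^{a/2-1}$, the size of the square root of the Hessian of $|q|^a$, makes the $\chi^2$-divergence decay exponentially from every starting point for all $a\geq2/3$. This includes targets with no exponential moment and no Poincar\'e inequality. For $a<2/3$ the same friction doubles the stretched exponent from $a/(2-a)$ to $2a/(2-a)$, and no friction matrix does better. For $a>2$ the convergence in total variation is uniform in the starting point, which no bounded friction achieves. More generally, for smooth potentials with a Lipschitz Gibbs density and a regularity condition along rays, we characterize the superpolynomial rates $e^{-c\phi(t)}$, with $\phi$ concave, that some friction can attain. One explicit friction attains all of them, up to the constant $c$. The proof pairs a Lyapunov function for the dynamics with one for its time reversal. All results are in continuous time and fixed dimension.
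\end{abstract}

\maketitle

\section{Introduction}
\noindent
Kinetic Langevin dynamics with a position-dependent friction coefficient is the system
\begin{equation}\label{eq:sde}
\begin{cases}
\dd\q_t=\p_t\,\dd t\\
\dd\p_t=-\nabla V(\q_t)\,\dd t-\Gamma(\q_t)\p_t\,\dd t+\sqrt{2\Gamma(\q_t)}\,\dd\mathbf{W}_t
\end{cases}
\end{equation}
on $\R^d\times\R^d$. Throughout, $V$ is smooth with $e^{-V}$ integrable, and a \emph{friction coefficient} is any smooth map $\Gamma$ from $\R^d$ to the symmetric positive definite matrices. Every such $\Gamma$ preserves the Gibbs distribution
\[
\pi(\dd\q\,\dd\p)=Z^{-1}\exp\big(-V(\q)-|\p|^2/2\big)\,\dd\q\,\dd\p ,
\]
so $\Gamma$ is a free parameter for anyone who wants to sample from $\pi$.

Following a conjecture of Tao, Owhadi and Marsden \cite{TOM}, Lim and Tao \cite{LT} studied the critically damped choice $\Gamma=2\sqrt{\Hess V}$. For strongly convex potentials with a slowly varying Hessian, they proved a rate that exceeds a known guarantee for constant friction. Their work raises two questions. How much can be gained by letting the friction depend on the position? And is the square root of the Hessian the right size? For convex potentials, the gain in $L^2$ relaxation time is at most a universal factor \cite{CLW,EL}. We show that for other tails, and for distant starting points, the friction changes the \emph{type} of convergence.

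The mechanism is visible for $V=|\q|^a$ and a particle at rest at distance $R$. Under constant friction it creeps back at speed $|\nabla V|$, which takes time $R^{2-a}$. In free fall it needs only time $R^{1-a/2}$. The mass beyond distance $R$ is about $e^{-R^a}$, so exponential convergence calls for a return time of order at most $R^a$. This gives $a\geq1$ in the first case and $a\geq2/3$ in the second. To reach the second threshold, the friction must be too weak to slow the fall and strong enough to remove the energy during it. Its size must therefore be the inverse of the fall time, $R^{a/2-1}$, and this is the size of the square root of the Hessian.

\subsection{Main Results}
Let $\rho_t$ be the law of $\x_t=(\q_t,\p_t)$ and let $P_t$ be the transition kernel. A \emph{rate function} is a continuous, increasing, concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi(t)/\log t\to\infty$. The main examples are $t^\zeta$ with $0<\zeta\leq1$.

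Write $r=|\q|$, let $\partial_r$ be the radial derivative, and set $\Phi(\q)=V(\q)-(d-1)\log r$. This is the potential of the radius given the direction. Our first theorem assumes the following.
\begin{enumerate}[label=(A\arabic*)]
\item The function $e^{-V}$ is Lipschitz.
\item $\Phi\to\infty$ at infinity, and there are $r_0,\eta>0$ such that on each ray from the origin, for $r\geq r_0$, either $\Phi$ is concave in $r$ or $r\partial_r\Phi\geq\eta\Phi$.
\end{enumerate}
Condition (A2) holds for convex potentials. It also holds for anisotropic ones such as $\sum_i(1+q_i^2)^{a_i/2}$ with any $a_i>0$. It implies $\partial_r\Phi>0$ outside a ball. There we define
\begin{equation}\label{eq:GV}
Y=\sqrt{2\Phi}\,\frac{\q}{r},\qquad \omega=\partial_r\sqrt{2\Phi},\qquad
\Gamma_V=\omega I+\omega^{-1}(\nabla Y)^\top\nabla Y ,
\end{equation}
and we extend $\Gamma_V$ to a friction coefficient on $\R^d$ in any way. The formula uses only $\q$, $V(\q)$ and $\nabla V(\q)$. For $d=1$ and $V=\alpha q^2/2$ it returns the critical damping $2\sqrt\alpha$.

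\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $\phi$ be a rate function. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For some friction coefficient and some compactly supported $\rho_0$, there are $c,C>0$ with
\begin{equation}\label{eq:rate}
\chi^2(\rho_t\Vert\pi)\leq Ce^{-c\phi(t)}\qquad(t\geq1).
\end{equation}
\item There is $C$ such that $\phi\big(|\q|/\sqrt{V(\q)}\big)\leq CV(\q)$ for all large $|\q|$.
\item With $\Gamma=\Gamma_V$, the bound \eqref{eq:rate} holds for every compactly supported $\rho_0$, with $c$ independent of $\rho_0$.
\end{enumerate}
If \textup{(a)} holds for a constant friction coefficient, then $\phi\big(|\q|^2/V(\q)\big)\leq CV(\q)$ for all large $|\q|$.
\end{theorem}

Point masses are allowed as initial laws. Taking $\phi(t)=t$, we find that in this class exponential convergence is attainable \emph{if and only if} $V\geq c|\q|^{2/3}$ at infinity, whereas constant friction needs $V\geq c|\q|$. Taking $\phi(t)=t^\zeta$, we find that whenever a constant friction achieves the exponent $\zeta\le 1$, the friction $\Gamma_V$ achieves $\min\{2\zeta,1\}$.

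For power-law potentials only the size of the friction matters. Here $f\asymp g$ means $cg\leq f\leq Cg$ for all large $|\q|$, in the sense of quadratic forms for matrices.

\begin{theorem}\label{thm:power}
Let $\rho_0$ be compactly supported. Suppose that $\q\cdot\nabla V\asymp|\q|^a$ and $\Gamma\asymp|\q|^{a/2-1}I$ for some $a>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $a\geq2/3$, then $\chi^2(\rho_t\Vert\pi)\leq Ce^{-ct}$ for $t\geq1$.
\item If $a<2/3$, then for large $t$
\[
\exp\big(-Ct^{2a/(2-a)}\big)\leq\chi^2(\rho_t\Vert\pi)\leq\exp\big(-ct^{2a/(2-a)}\big).
\]
The lower bound holds for every friction coefficient.
\item If $a>2$, then $\sup_{\x}\Vert P_t(\x,\cdot)-\pi\Vert_{\TV}\leq Ce^{-ct}$. No bounded friction coefficient has this property, and if $a<2$ no friction coefficient has it.
\end{enumerate}
Suppose instead that $V=(d+\nu)\log|\q|+O(1)$ and $\q\cdot\nabla V\geq d$ at infinity, with $\nu>0$, and that $\Gamma\asymp|\q|^{-1}I$.
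\begin{enumerate}[label=\textup{(\roman*)},start=4]
\item For large $t$ we have $ct^{-\nu}\leq\chi^2(\rho_t\Vert\pi)\leq Ct^{-\nu}$. The lower bound holds for every friction coefficient, and constant friction gives $\chi^2(\rho_t\Vert\pi)\geq ct^{-\nu/2}$.
\end{enumerate}
\end{theorem}

For $V=(1+|\q|^2)^{a/2}$ with $a>1$, the friction $2\sqrt{\Hess V}$ of \cite{LT} satisfies the hypothesis. For $a<1$, and for Student's $t$ distributions, $2|\Hess V|^{1/2}$ satisfies it after a modification inside a ball. Theorem~\ref{thm:lower} shows that this size is forced. For radial potentials with $d\geq2$ and $a\leq2/3$, a friction of size $|\q|^{-b}$ with $b\neq1-a/2$ converges with a strictly smaller exponent.

The main tool is Theorem~\ref{thm:window}. It turns a vector field $Y$ with $Y\cdot\nabla V-\nabla\cdot Y>0$ at infinity into a bound on return times, for every friction between two explicit limits. It uses one Lyapunov function for the dynamics and another for its time reversal. Derivatives of $\Gamma$ cancel between the two, and $\tr\Gamma$ does not appear. For this reason our results need no bound on $\nabla\Gamma$.

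Section~\ref{sec:prelim} reduces convergence to return times. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds for all competing frictions.

\subsection{Related Work}
Position-dependent friction is studied in \cite{SLD,LT,LW}, and constant friction matrices are optimized for asymptotic variance in \cite{CKLP}. For convex potentials, a tuned constant friction gives an $L^2$ rate of the order of the square root of the overdamped spectral gap \cite{CLW}. No second-order lift has a relaxation time of smaller order \cite{EL}.

For weakly confining potentials and constant or bounded friction, subgeometric upper bounds were obtained in \cite{DFG,Cao,GW}. Brigati, Stoltz, Wang and Wang \cite{BSWW} proved the constant-friction rates in the first three rows of Table~\ref{tab}, which match those of overdamped Langevin dynamics. General lower bounds for subgeometric processes are developed in \cite{Hairer,BM}. Gao, Roberts and Wang \cite{GRW} limit the acceleration that a lift can obtain from a weak flow Poincar\'e inequality. The one-dimensional Zig-Zag process reaches the polynomial order $\nu$ for Student's $t$ targets, up to an arbitrarily small loss \cite{VR}.

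Random-walk-type chains cannot be geometrically ergodic without exponential tails \cite{JT}. Known remedies let the speed or the step grow in the tails. They include tempered and anchored diffusions \cite{MX,FNZ} and Hamiltonian Monte Carlo with position-dependent integration times \cite{LBBG}. In \eqref{eq:sde} the equation $\dot\q=\p$ and the standard Gaussian law of the velocity stay as they are.

Several ingredients of our proofs are classical. Correctors that are odd in $\p$ are standard for kinetic Lyapunov functions \cite{Wu,MSH}. Theorem~\ref{thm:twosided} is an exponential, kinetic form of the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. Proposition~\ref{prop:renewal} is a renewal argument in the spirit of \cite{NT}. The lower bounds compare the tails of $\rho_t$ and $\pi$, as in \cite{Hairer,BM}.

\subsection{Comparison with previous results}
Table~\ref{tab} lists the rates for the model potentials, with $\langle\q\rangle=(1+|\q|^2)^{1/2}$. Section~\ref{sec:lower} shows that no constant friction matrix improves on the subgeometric entries of the middle column.

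\begin{table}[h]
\footnotesize
\caption{Convergence of \eqref{eq:sde} for the model potentials}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Potential & Constant friction \cite{BSWW,Wu} & Friction of Theorem~\ref{thm:power}\\
\hline\hline
$(d+\nu)\log\langle\q\rangle$ & $t^{-\nu/2}$ & $t^{-\nu}$, optimal\\ \hline
$\langle\q\rangle^a$, $a<2/3$ & $\exp(-ct^{a/(2-a)})$ & $\exp(-ct^{2a/(2-a)})$, optimal\\ \hline
$\langle\q\rangle^a$, $2/3\leq a<1$ & $\exp(-ct^{a/(2-a)})$ & $e^{-ct}$\\ \hline
$\langle\q\rangle^a$, $1\leq a\leq2$ & $e^{-ct}$ & $e^{-ct}$\\ \hline
$\langle\q\rangle^a$, $a>2$ & $e^{-ct}$, not uniform in $\x_0$ & $e^{-ct}$, uniform in $\x_0$ (in TV)\\ \hline
\end{tabular}
\end{table}

For $a<1$, the square-root bound of \cite{GRW} corresponds to the ballistic rate $\exp(-ct^a)$. Our rates are faster for every $a<1$. There is no conflict, because they do not come from a weak flow Poincar\'e inequality. They rely on rare particles that move at speed $R^{a/2}$.

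The third row is also consistent with \cite{EL}. The overdamped spectral gap vanishes there, so no estimate $\chi^2(\rho_t\Vert\pi)\leq Ce^{-ct}\chi^2(\rho_0\Vert\pi)$ can hold for all $\rho_0$. We obtain a geometrically ergodic diffusion whose $L^2$ relaxation time is infinite.

All comparisons fix the friction and let $t\to\infty$. The constants depend on $V$, $\Gamma$ and $d$, and they are not explicit. We do not treat time discretization, and we leave open whether an unbounded friction can give uniform convergence when $a=2$.

\section{Preliminaries}\label{sec:prelim}
\begin{notation}
We write $|v|_\Gamma^2=v^\top\Gamma v$ and $(\nabla Y)_{ij}=\partial_jY_i$. The generator of \eqref{eq:sde} is $\cL=\cA+\cS$, where
\[
\cA=\p\cdot\nabla_\q-\nabla V\cdot\nabla_\p,\qquad \cS=\tr(\Gamma\nabla_\p^2)-\Gamma\p\cdot\nabla_\p .
\]
The energy is $H=V+|\p|^2/2$. The symbols $\PP$ and $\E$ refer to the stationary process, and $\E_\x$ to the process started at $\x$. The hitting time of a compact set $K\subset\R^{2d}$ is $\tau_K$. We set
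\[
\chi^2(\rho\Vert\pi)=\int\Big(\frac{\dd\rho}{\dd\pi}-1\Big)^2\dd\pi,\qquad
\Delta(t)=\int\Vert P_t(\x,\cdot)-\pi\Vert_{\TV}\,\pi(\dd\x),
\]
where $\Vert\rho-\pi\Vert_{\TV}=\sup_B|\rho(B)-\pi(B)|$. The positive constants $c,C$ may change from line to line. A rate function is subadditive, $\phi(t)/t$ is nonincreasing, and $\phi(kt)\leq k\phi(t)$ for $k\geq1$.
\end{notation}

The lower bounds concern arbitrary friction coefficients, so we record the basic properties of \eqref{eq:sde} without growth conditions.

\begin{lemma}\label{lem:basic}
For every friction coefficient the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The solution does not explode and $\pi$ is invariant. Under $\PP$, the process $(\q_{t-s},-\p_{t-s})_{s\leq t}$ has the law of $(\x_s)_{s\leq t}$.
\item For each compact $K$ there are a compact $K'$ and $M\geq1$ such that, for $\x\in K$, $t\geq1$ and every Borel set $B$,
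\[
P_t(\x,B)\leq M\sup_{s\leq2t}\PP(\x_0\in K',\ \x_s\in B)\leq M\pi(B).
\]
\item $\Vert P_t(\x,\cdot)-\pi\Vert_{\TV}\to0$ for every $\x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The noise fields span the $\p$-directions, and their brackets with the drift add the $\q$-directions. By H\"ormander's theorem \cite{Hor,IK}, $\partial_t-\cL$ is hypoelliptic. Hence the process, killed at explosion, has a density at positive times, and $P_tf$ is a smooth solution of $\partial_tv=\cL v$ for bounded measurable $f$.

(i) The claims are classical when $V$ is quadratic and $\Gamma$ is constant outside a ball \cite[Section 2.2.3]{LRS}. Choose such $V_n,\Gamma_n$ that agree with $V,\Gamma$ on $\{|\q|\leq n\}$ and satisfy $\int_{|\q|>n}e^{-V_n}\to0$. Their Gibbs distributions tend to $\pi$ in total variation. Since $|\q_s|\leq|\q_0|+\int_0^t|\p_u|\,\dd u$ for $s\le t$, the $n$th stationary process leaves $\{|\q|<n\}$ before time $t$ with probability tending to zero. Until then it solves \eqref{eq:sde}. So the solution started from $\pi$ does not explode, and its law on $[0,t]$ is the total variation limit of these stationary laws. It inherits stationarity and the reversal property. From an arbitrary point, absolute continuity at time $s$ rules out explosion after time $s$, for every $s>0$.

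(ii) Let $O$ be the open $1$-neighbourhood of $K$ and let $K'$ be its closure. The solutions of $\partial_tv=\cL v$ in $L^1((-1,1)\times O)$ form a Banach space of smooth functions. The closed graph theorem gives $\sup_K|v(0,\cdot)|\leq C\Vert v\Vert_{L^1}$. Apply this to $v(s,\x)=P_{t+s}(\x,B)$, and use that the density of $\pi$ is bounded below on $K'$.

(iii) The semigroup is strong Feller. Since $\Gamma$ is invertible, a controlled path joins any two states in any positive time, so the support theorem gives irreducibility. By Doob's theorem, a strong Feller irreducible semigroup with an invariant probability converges to it in total variation from every point \cite{DPZ,KS}.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\rho_0$ be supported in a compact set $K$, let $K',M$ be as above, and let $t\geq1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\chi^2(\rho_t\Vert\pi)\leq2M^2\Delta(t-1)$.
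\item If $\PP(\x_0\in K',\x_s\in B)\leq\pi(B)/(2M)$ for all $s\leq2t$, then $\chi^2(\rho_t\Vert\pi)\geq\pi(B)/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\rho_1\leq M\pi$ and $\rho_t\leq M\pi$. Hence $\chi^2(\rho_t\Vert\pi)\leq2M\Vert\rho_t-\pi\Vert_{\TV}\leq2M^2\Delta(t-1)$. In (ii) we have $\rho_t(B)\leq\pi(B)/2$, and Cauchy--Schwarz gives $(\pi(B)-\rho_t(B))^2\leq\pi(B)\chi^2(\rho_t\Vert\pi)$.
\end{proof}

The next result shows that it is enough to control one hitting time under the stationary law.

\begin{proposition}\label{prop:renewal}
Let $K$ be compact and write $\tau=\tau_K$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\PP(\tau>t)\leq Ce^{-c\phi(t)}$ for a rate function $\phi$, then $\Delta(t)\leq C'e^{-c'\phi(t)}$ for some $c',C'>0$.
\item If $\PP(\tau>t)\leq Ct^{-\nu}$, then $\Delta(t)\leq C't^{-\nu}$.
\item If $\sup_\x\E_\x\tau<\infty$, then $\sup_\x\Vert P_t(\x,\cdot)-\pi\Vert_{\TV}\leq C'e^{-c't}$.
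\end{enumerate}
\end{proposition}
\begin{proof}
Let $D(t)=\sup_{\x\in K}\Vert P_t(\x,\cdot)-\pi\Vert_{\TV}$ for $t\geq0$, and $D(t)=1$ for $t<0$. This function is nonincreasing. By Lemma~\ref{lem:basic} and dominated convergence, $D(t+1)\leq M\Delta(t)\to0$. The strong Markov property gives
\begin{equation}\label{eq:markov}
\Vert P_t(\y,\cdot)-\pi\Vert_{\TV}\leq\E_\y D(t-\tau),\qquad\text{and so}\qquad\Delta(t)\leq\E D(t-\tau).
\end{equation}
Fix $T\geq1$. For $\x\in K$, the measure $m_\x=|P_T(\x,\cdot)-\pi|$ satisfies $m_\x\leq M\pi$ and has mass at most $2D(T)$. For $t\geq T$,
\[
P_t(\x,\cdot)-\pi=\int\big(P_T(\x,\dd\y)-\pi(\dd\y)\big)\big(P_{t-T}(\y,\cdot)-\pi\big),
\]
and therefore
\begin{equation}\label{eq:renewal}
D(t)\leq\sup_{\x\in K}\int m_\x(\dd\y)\,\E_\y D(t-T-\tau).
\end{equation}

(i) Let $w(t)=\exp(c'\phi(\max\{t,0\}))$ with $c'\leq c/4$. Then $\E w(\tau)^2\leq C_1:=\E e^{c\phi(\tau)/2}<\infty$. By Cauchy--Schwarz,
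\[
\int m_\x(\dd\y)\,\E_\y w(\tau)\leq\big(2D(T)MC_1\big)^{1/2}.
\]
Choose $T$ so that the right side is at most $1/4$, and then $c'$ so that $w(T)\leq2$. Let $N_n=\sup_{t\leq n}w(t)D(t)$, which is finite. Subadditivity gives $w(t)\leq w(T)w(\tau)w(t-T-\tau)$. So \eqref{eq:renewal} yields $N_n\leq\max\{2,N_n/2\}$, that is, $N_n\leq2$ for all $n$. Then \eqref{eq:markov} gives $w(t)\Delta(t)\leq2\E w(\tau)$.

(ii) For $t\geq2T$, \eqref{eq:renewal} gives $D(t)\leq2D(T)D(t/4)+M\PP(\tau>t/4)$. If $2D(T)4^\nu\leq1/2$, iterating shows that $t^\nu D(t)$ is bounded. Finally, $\Delta(t)\leq D(t/2)+\PP(\tau>t/2)$.

(iii) By \eqref{eq:markov}, $\Vert P_t(\y,\cdot)-\pi\Vert_{\TV}\leq D(t/2)+2t^{-1}\sup_\x\E_\x\tau$, which tends to zero uniformly in $\y$. The quantity $\sup_{\x,\y}\Vert P_t(\x,\cdot)-P_t(\y,\cdot)\Vert_{\TV}$ is submultiplicative in $t$, so the decay is exponential.
\end{proof}

We finish with the condition under which the upper bounds are proved.

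\begin{assumption}\label{ass:window}
There are a smooth vector field $Y$, a smooth matrix field $J$ with $J+J^\top=\nabla Y+(\nabla Y)^\top$, a smooth function $\omega>0$ and a constant $\Lambda\geq1$ with the following property. Outside a ball, with $U=Y\cdot\nabla V-\nabla\cdot Y$,
\begin{enumerate}[label=(\alph*)]
\item $\omega+|Y|_\Gamma^2\leq\Lambda U$;
\item $\omega I+\omega^{-1}J^\top J\preceq\Lambda\Gamma$.
\end{enumerate}
We fix a positive continuous function $u$ on $\R^d$ that equals $U$ outside a ball.
\end{assumption}

Condition (a) prevents overdamping in the direction of $Y$, and condition (b) prevents underdamping. Below we define $Y$, $J$ and $\omega$ only outside a ball and extend them by cutoffs.

\section{Friction Coefficient of Hessian Size}\label{sec:upper}
We first combine the forward and backward Lyapunov functions, and then choose them under Assumption~\ref{ass:window}. The convergence rates follow from the resulting bound on hitting times.

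\begin{theorem}\label{thm:twosided}
For smooth functions $\psi,\xi$ on $\R^{2d}$, let
\[
G=\cA\psi+\cS\xi+|\nabla_\p\psi|_\Gamma^2+|\nabla_\p\xi|_\Gamma^2 .
\]
Then, for every friction coefficient and all measurable $F_0,F_1\geq0$,
\[
\E\Big[F_0(\x_0)F_1(\x_t)\exp\Big(\psi(\x_t)-\psi(\x_0)-\int_0^tG(\x_s)\,\dd s\Big)\Big]\leq\Vert F_0\Vert_{L^2(\pi)}\Vert F_1\Vert_{L^2(\pi)} .
\]
\end{theorem}
\begin{proof}
Put $f=\xi+\psi$ and $g=\xi-\psi$, and define
\begin{align*}
Z_t&=\exp\Big(f(\x_t)-f(\x_0)-\int_0^t\big(\cS f+\cA f+|\nabla_\p f|_\Gamma^2\big)(\x_s)\,\dd s\Big),\\
\widehat Z_t&=\exp\Big(g(\x_0)-g(\x_t)-\int_0^t\big(\cS g-\cA g+|\nabla_\p g|_\Gamma^2\big)(\x_s)\,\dd s\Big).
\end{align*}
By It\^o's formula, $Z$ is a positive local martingale. Hence $\E[F_0(\x_0)^2Z_t]\leq\Vert F_0\Vert_{L^2(\pi)}^2$. Flipping $\p$ preserves $\cS$ and changes the sign of $\cA$. By Lemma~\ref{lem:basic}(i), the process $(\x_{t-s})_{s\le t}$ is therefore the stationary diffusion with generator $\cS-\cA$. The same argument gives $\E[F_1(\x_t)^2\widehat Z_t]\leq\Vert F_1\Vert_{L^2(\pi)}^2$. The exponential in the statement equals $(Z_t\widehat Z_t)^{1/2}$, so Cauchy--Schwarz completes the proof.
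\end{proof}

The function $G$ contains no $\q$-derivative of $\xi$. We may therefore let $\xi$ depend on $\Gamma$ at no cost.

\begin{theorem}\label{thm:window}
Under Assumption~\ref{ass:window}, for every sufficiently small $\varepsilon>0$ there is a compact set $K$ such that, for all $t>0$ and all Borel $S\subset\R^d$,
\begin{equation}\label{eq:FK}
\E\Big[\exp\Big(\frac\varepsilon2\int_0^tu(\q_s)\,\dd s\Big);\ \q_0\in S,\ \q_t\in S,\ \tau_K>t\Big]\leq\int_{\{\q\in S\}}e^{2\varepsilon^2|Y|^2}\,\dd\pi .
\end{equation}
If also $e^{\delta|Y|^2}\in L^1(\pi)$ for some $\delta>0$, then there are a compact $K$ and $c,C>0$ such that
\begin{equation}\label{eq:hit}
\PP(\tau_K>t)\leq Ce^{-c\lambda t}+2\pi(u<\lambda)\qquad\text{for all }t,\lambda>0.
\end{equation}
\end{theorem}
\begin{proof}
After enlarging $\Lambda$, condition (b) holds on all of $\R^d$. Let $\varepsilon\leq(8\Lambda^2d^2)^{-1}$ and $\kappa=4\Lambda d\varepsilon^2$, so that $\kappa\leq\varepsilon$. Put $N=\varepsilon J+\kappa\omega I$. Let $Q(\q)$ be the symmetric solution of
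\[
\Gamma Q+Q\Gamma=N+N^\top .
\]
It exists, is unique and is smooth in $\q$, because $\Gamma$ is positive definite. We take
\[
\psi=\varepsilon\,\p\cdot Y,\qquad\xi=\tfrac12\,\p^\top Q\p .
\]
Then $\cA\psi=\varepsilon(\p^\top J\p-Y\cdot\nabla V)$ and $\cS\xi=\tr N-\p^\top N\p$. Since $\tr J=\nabla\cdot Y$,
\[
\cA\psi+\cS\xi=-\varepsilon U+\kappa\omega(d-|\p|^2).
\]

Next we bound $|\nabla_\p\xi|_\Gamma^2=\p^\top Q\Gamma Q\p\leq\tr(Q\Gamma Q)|\p|^2$. The equation for $Q$ gives
\[
\Vert\Gamma^{1/2}Q\Vert_F^2=\tr(Q\Gamma Q)=\tr(QN)\leq\Vert\Gamma^{1/2}Q\Vert_F\,\Vert N\Gamma^{-1/2}\Vert_F .
\]
By (b), $N^\top N\preceq2\varepsilon^2(J^\top J+\omega^2I)\preceq2\Lambda\varepsilon^2\omega\Gamma$. Hence
\[
\tr(Q\Gamma Q)\leq\Vert N\Gamma^{-1/2}\Vert_F^2\leq2\Lambda d\varepsilon^2\omega=\kappa\omega/2 .
\]
Altogether,
\[
G\leq-\varepsilon U+\kappa d\,\omega+\varepsilon^2|Y|_\Gamma^2-\tfrac12\kappa\omega|\p|^2 .
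\]
Outside a ball in $\q$, condition (a) bounds the two middle terms by $4\Lambda^2d^2\varepsilon^2U\leq\varepsilon U/2$. Inside that ball, the last term dominates for large $|\p|$. So $G\leq-\varepsilon u/2$ outside a compact set $K$.

Apply Theorem~\ref{thm:twosided} with $F_0=e^{\psi}\mathbf 1_{\{\q\in S\}}$ and $F_1=e^{-\psi}\mathbf 1_{\{\q\in S\}}$. The Gaussian integral of $e^{\pm2\psi}$ over $\p$ is $e^{2\varepsilon^2|Y|^2}$, which proves \eqref{eq:FK}.

For \eqref{eq:hit}, take $2\varepsilon^2\leq\delta$ and $S=\R^d$. The path spends more than half of $[0,t]$ in $\{u<\lambda\}$ with probability at most $2\pi(u<\lambda)$, by Markov's inequality. Otherwise $\int_0^tu(\q_s)\,\dd s\geq\lambda t/2$, and \eqref{eq:FK} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(b)}$\Rightarrow$\textup{(c)}]
First, $V/\log|\q|\to\infty$. Indeed, if $V\leq C\log|\q|$ along a sequence tending to infinity, then (b) gives $\phi(|\q|^{1/2})\leq C'\log|\q|$ along it, which is impossible for a rate function. Consequently $e^{-V/2}$ is integrable and $\Phi/V\to1$. For large $|\q|$ we therefore have
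\begin{equation}\label{eq:bPhi}
1\leq\Phi\leq V,\qquad\phi\big(|\q|/\sqrt\Phi\big)\leq C\Phi .
\end{equation}

Take $Y$ and $\omega$ from \eqref{eq:GV}, and $J=\nabla Y$. Then $\nabla\cdot Y=\omega+(d-1)\sqrt{2\Phi}/r$ and $JY=\omega Y$. This gives
\[
U=\sqrt{2\Phi}\,\partial_r\Phi-\omega=(2\Phi-1)\omega\geq\Phi\omega,\qquad|Y|_{\Gamma_V}^2=2\omega|Y|^2=4\Phi\omega .
\]
So Assumption~\ref{ass:window} holds with $\Lambda=5$. Moreover $e^{|Y|^2/4}\in L^1(\pi)$.

We claim that, for large $|\q|$,
\begin{equation}\label{eq:omega}
\phi(1/\omega)\leq C_1\Phi .
\end{equation}
Let $\ell=\Phi/\partial_r\Phi$ at $\q$, so that $\ell/\sqrt{2\Phi}=1/(2\omega)$. If $r\partial_r\Phi\geq\eta\Phi$ on the ray through $\q$, then $\ell\leq|\q|/\eta$, and \eqref{eq:bPhi} gives the claim. If $\Phi$ is concave on this ray, let $\q'$ be the point of the ray with $|\q'|=|\q|+\ell$. Then $\Phi(\q')\leq2\Phi(\q)$, so $|\q'|/\sqrt{\Phi(\q')}\geq1/(2\omega(\q))$. Now \eqref{eq:bPhi} at $\q'$ gives the claim.

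Let $r_1$ be so large that all these relations, and $u=U$, hold for $|\q|>r_1$. Enlarge $C_1$ so that $u\geq\phi(1)/C_1$ on $\{|\q|\leq r_1\}$. Given $t\geq1$, set $\lambda=\phi(t)/(C_1t)$. Then $u\geq\lambda$ on that ball. If $|\q|>r_1$ and $\Phi\leq\phi(t)/C_1$, then \eqref{eq:omega} gives $1/\omega\leq t$, and hence
\[
u\geq\Phi\omega\geq\frac{\phi(1/\omega)}{C_1(1/\omega)}\geq\frac{\phi(t)}{C_1t}=\lambda .
\]
Thus $\pi(u<\lambda)\leq\pi(V>\phi(t)/C_1)\leq Ce^{-\phi(t)/(2C_1)}$. By \eqref{eq:hit}, $\PP(\tau_K>t)\leq Ce^{-c\phi(t)}$. Proposition~\ref{prop:renewal}(i) and Lemma~\ref{lem:chi}(i) give (c).
\end{proof}

The implication (c)$\Rightarrow$(a) is immediate. Replacing rays by gradient lines gives a sufficient condition that does not involve (A2). It relaxes the familiar requirement $\liminf|\nabla V|>0$ by a factor $\sqrt V$.

\begin{corollary}\label{cor:gradient}
Suppose that $e^{-V/2}$ is integrable and that, as $|\q|\to\infty$,
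\[
V\to\infty,\qquad\Vert\Hess V\Vert=o(|\nabla V|^2),\qquad\liminf\sqrt V\,|\nabla V|>0 .
\]
Then there is a friction coefficient with $\chi^2(\rho_t\Vert\pi)\leq C(\rho_0)e^{-ct}$ for $t\geq1$ and every compactly supported $\rho_0$.
\end{corollary}
\begin{proof}
Outside a ball, let $n=\nabla V/|\nabla V|$, $Y=\sqrt{2V}\,n$ and $\omega=|\nabla V|/\sqrt{2V}$. Then $(\nabla Y)n=\omega n+v$ with $v\perp n$. The matrix $J=\nabla Y-vn^\top+nv^\top$ has the same symmetric part as $\nabla Y$, and $Jn=\omega n$. Put $\Gamma=\omega I+\omega^{-1}J^\top J$, so that $|Y|_\Gamma^2=4V\omega$. Since $\nabla\cdot n=o(|\nabla V|)$, for large $|\q|$ we have
\[
U=(2V-1)\omega-\sqrt{2V}\,\nabla\cdot n\geq V\omega\geq c .
\]
Assumption~\ref{ass:window} holds and $e^{|Y|^2/4}\in L^1(\pi)$. Use \eqref{eq:hit} with $\lambda=\inf u>0$, and conclude as before.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:power}]
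(i) and (ii). Integrating along rays gives $V\asymp|\q|^a$. Take $\omega=|\q|^{a/2-1}$, $Y=\omega\q$ and $J=\nabla Y$. Then $\Vert J\Vert\leq C\omega$ and $U\asymp|Y|_\Gamma^2\asymp\omega|\q|^a$. So Assumption~\ref{ass:window} holds, $e^{\delta|Y|^2}\in L^1(\pi)$ for small $\delta$, and $u\geq c\langle\q\rangle^{3a/2-1}$ everywhere.

If $a\geq2/3$, use \eqref{eq:hit} with $\lambda=\inf u>0$. If $a<2/3$, take $R=t^{2/(2-a)}$ and $\lambda=cR^{3a/2-1}$. Then $\lambda t=cR^a$ and $\pi(u<\lambda)\leq\pi(\langle\q\rangle>R)\leq Ce^{-cR^a}$. In both cases Proposition~\ref{prop:renewal}(i) and Lemma~\ref{lem:chi}(i) apply.

(iii) Add a constant so that $V\geq1$. Let $\sigma=\frac12-\frac1a\in(0,\frac12)$ and $g=\langle\q\rangle^{a/2-1}$. On all of $\R^d$, the function $g$ is comparable to $V^\sigma$ and $\Gamma$ is comparable to $gI$. Also $cV-C\leq\q\cdot\nabla V\leq CV$ and $g|\q|\leq C\sqrt V$. The functions
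\[
\Psi_1=g\,\p\cdot\q,\qquad\Psi_2=H^\sigma\,\p\cdot\q
\]
are bounded in absolute value by $CH$. We have $\cL H\leq Cg-cg|\p|^2$, and Young's inequality gives
\[
\cL\Psi_1=\p^\top\nabla(g\q)\p-g\,\q\cdot\nabla V-g\,\q^\top\Gamma\p\leq Cg(1+|\p|^2)-cgV .
\]
For small $\varepsilon$ it follows that $\cL(H+\varepsilon\Psi_1)\leq C-cgH$.

Since $\cA H=0$ and $H^\sigma V\leq V^\sigma H$,
\[
\cA\Psi_2=H^\sigma(|\p|^2-\q\cdot\nabla V)\geq2H^{1+\sigma}-CgH .
\]
Moreover $|\nabla_\p\Psi_2|\leq C\sqrt H$ and $\Vert\nabla_\p^2\Psi_2\Vert\leq C$, so $|\cS\Psi_2|\leq CgH$. For small $\varepsilon$ and then small $\delta$, the function $\Psi=H+\varepsilon\Psi_1-\delta\Psi_2$ satisfies
\[
H/2\leq\Psi\leq2H,\qquad\cL\Psi\leq C-c\Psi^{1+\sigma}.
\]
The function $-\Psi^{-\sigma}$ is bounded, and it is concave and increasing in $\Psi$. Hence $\cL(-\Psi^{-\sigma})\leq\sigma\Psi^{-1-\sigma}\cL\Psi\leq-c$ outside a compact set $K$. Dynkin's formula gives $\sup_\x\E_\x\tau_K<\infty$, and Proposition~\ref{prop:renewal}(iii) applies.

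(iv) Take $Y=\q/|\q|$, $J=\nabla Y$ and $\omega=1/|\q|$. Then $U=(\q\cdot\nabla V-d+1)/|\q|\geq1/|\q|$. So Assumption~\ref{ass:window} holds, $Y$ is bounded, and $u\geq c/(1+|\q|)$. Using \eqref{eq:hit} would lose a logarithm, so we use \eqref{eq:FK} at every scale.

Run the stationary process on $[-t,t]$, and let $\mathcal N$ be the event that it avoids $K$. For $k\geq0$, put
\[
S_k=\{\q:1+|\q|\geq2^{-k}t\},\qquad t_k=(1-2^{-k/2})t,\qquad I_k=[t_k,t_{k+1}].
\]
Then $\pi(\q\in S_k)\leq C2^{k\nu}t^{-\nu}$. Let $\cG_k$ be the event that the position spends at least half of $I_k$ and at least half of $-I_k$ in $S_k$. This event is certain for large $k$, and $\PP(\cG_0)\leq2\pi(\q\in S_0)$.

If $\cG_{k-1}$ fails, then $u\geq c2^k/t$ during half of $I_{k-1}$ or half of $-I_{k-1}$. In that case $\int_{-t_k}^{t_k}u(\q_s)\,\dd s\geq c2^{k/2}$. On $\cG_k$, at least a quarter of the pairs $(s,s')\in I_k^2$ have $\q_{-s},\q_{s'}\in S_k$. Apply \eqref{eq:FK} on $[-s,s']$ and average over $(s,s')$ to get
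\[
\PP\big(\mathcal N\cap(\cG_k\setminus\cG_{k-1})\big)\leq C\,2^{k\nu}t^{-\nu}\exp(-c2^{k/2}).
\]
Summing over $k$ gives $\PP(\tau_K>2t)\leq Ct^{-\nu}$. Proposition~\ref{prop:renewal}(ii) and Lemma~\ref{lem:chi}(i) finish the proof.
\end{proof}

\section{Comparison with Other Friction Coefficients}\label{sec:lower}
We now bound how far the stationary process can travel in a given time. Lemma~\ref{lem:chi}(ii) turns each such bound into a lower bound on $\chi^2(\rho_t\Vert\pi)$. Throughout this section, $K'$ and $M$ belong to the support of $\rho_0$.

\subsection{Comparison with arbitrary and constant friction}

\begin{proposition}\label{prop:speed}
Let $s,z>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every friction coefficient, $\PP(|\q_s-\q_0|\geq z)\leq2^{d/2}e^{-z^2/(4s^2)}$.
\item Let $h$ be smooth. Suppose either that $h$ depends only on $\q$ and $|\nabla h|_{\Gamma^{-1}}^2\leq L$, or that $\cA h=0$ and $|\nabla_\p h|_\Gamma^2\leq L$. Then
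\[
\PP\big(h(\x_s)-h(\x_0)\geq z\big)\leq e^{-z^2/(4Ls)} .
\]
\item If $h$ depends only on $\q$ and both $h$ and $|\nabla h|_{\Gamma^{-1}}$ are bounded, then
\[
\E\big(h(\q_s)-h(\q_0)\big)^2\leq2s\int|\nabla h|_{\Gamma^{-1}}^2\,\dd\pi .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The vector $(\q_s-\q_0)/s$ is a time average of standard Gaussian vectors. Jensen's inequality gives $\E\exp(|\q_s-\q_0|^2/(4s^2))\leq2^{d/2}$.

(ii) Apply Theorem~\ref{thm:twosided} with $F_0=F_1=1$ and $\psi=\lambda h$, where $\lambda\in\R$. In the first case take $\xi=\lambda\,\p\cdot\Gamma^{-1}\nabla h$. Then $\cA\psi+\cS\xi=0$ and $G=\lambda^2|\nabla h|_{\Gamma^{-1}}^2$. In the second case take $\xi=0$, so that $G=\lambda^2|\nabla_\p h|_\Gamma^2$. In both cases $\E e^{\lambda(h(\x_s)-h(\x_0))}\leq e^{\lambda^2Ls}$, and Chernoff's bound applies.

(iii) Expand the inequality of Theorem~\ref{thm:twosided}, with the first choice of $\xi$, to second order at $\lambda=0$. The first-order term vanishes by stationarity.
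\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(a)}$\Rightarrow$\textup{(b)} and the last assertion]
Let $\q_*$ be a point with $R=|\q_*|$ large. Then $E=V(\q_*)$ is also large. By (A1), $e^{-V}\geq e^{-E}/2$ on a ball of radius $ce^{-E}\leq1$ around $\q_*$. So the set $B=\{|\q|\geq R-1\}$ satisfies $\pi(B)\geq e^{-(d+2)E}$.

Put $t=\delta R/\sqrt E$ with $\delta^{-2}=64(d+3)$. If $t<1$, then $\phi(R/\sqrt E)\leq\phi(1/\delta)\leq CE$. Suppose that $t\geq1$. For $s\leq2t$, Proposition~\ref{prop:speed}(i) with $z=R/2$ gives
\[
\PP(\x_0\in K',\x_s\in B)\leq2^{d/2}e^{-R^2/(64t^2)}=2^{d/2}e^{-(d+3)E}\leq\frac{\pi(B)}{2M}.
\]
Lemma~\ref{lem:chi}(ii) and \eqref{eq:rate} then yield $\frac14e^{-(d+2)E}\leq Ce^{-c\phi(t)}$. Hence $\phi(R/\sqrt E)\leq\delta^{-1}\phi(t)\leq CE$, which is (b).

If $\Gamma$ is constant, Proposition~\ref{prop:speed}(ii) with $h=\langle\q\rangle$ bounds the same probability by $e^{-cR^2/t}$. Repeating the argument with $t=\delta R^2/E$ and $\delta$ small gives $\phi(R^2/E)\leq CE$.
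\end{proof}

Proposition~\ref{prop:speed}(i) uses only $\dot\q=\p$ and the invariance of $\pi$. Condition (b) is therefore necessary for \eqref{eq:rate} for every Markov process with these two properties, provided that $\rho_0$ has compact support and a bounded density. Randomized Hamiltonian Monte Carlo is one example.

\subsection{Case of power-law potentials}
The next theorem contains the lower bound in Theorem~\ref{thm:power}(ii). Part (ii) with $b=0$ covers constant friction.

\begin{theorem}\label{thm:lower}
Let $V\asymp|\q|^a$ with $0<a<2$, and let $\rho_0$ be compactly supported. Then $\chi^2(\rho_t\Vert\pi)\geq\exp(-Ct^\zeta)$ for large $t$, with
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\zeta=2a/(2-a)$ for every friction coefficient;
\item $\zeta=a/(2-a-b)$ if $\Gamma\succeq c|\q|^{-b}I$ at infinity and $b<1-a/2$;
\item $\zeta=a/b$ if $\Gamma\preceq C|\q|^{-b}I$ at infinity, $b>1-a/2$, $d\geq2$ and $V$ is radial.
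\end{enumerate}
The exponents in \textup{(ii)} and \textup{(iii)} are strictly smaller than the one in \textup{(i)}.
\end{theorem}
\begin{proof}
In each case we find, for large $R$, a set $B$ with $\pi(B)\geq e^{-C_0R^a}$ and
\begin{equation}\label{eq:target}
\PP(\x_0\in K',\x_s\in B)\leq C\exp\big(-cR^a(R^{a/\zeta}/s)^k\big)\qquad(s>0),
\end{equation}
where $k$ is $1$ or $2$. Taking $R=(Lt)^{\zeta/a}$ with $L$ a large constant, Lemma~\ref{lem:chi}(ii) then proves the theorem.

In (i) and (ii) let $B=\{|\q|\geq R\}$. In (i), Proposition~\ref{prop:speed}(i) gives \eqref{eq:target} with $k=2$. In (ii), the function $h=\langle\q\rangle^{1-b/2}$ has bounded $|\nabla h|_{\Gamma^{-1}}$. Proposition~\ref{prop:speed}(ii) with $z=\frac12R^{1-b/2}$ gives \eqref{eq:target} with $k=1$.

In (iii) let $E=R^a$ and
\[
B=\{|\q-2Re_1|\leq1,\ |\p-2\sqrt E\,e_2|\leq1\}.
\]
Both $H$ and the angular momentum $m=q_1p_2-q_2p_1$ are annihilated by $\cA$. On $B$ we have $m\geq R\sqrt E$ and $H\leq(C_1-1)E$ for a constant $C_1$, so $\pi(B)\geq e^{-C_0E}$. Let $\vartheta$ be a smooth function with values in $[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Set
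\[
h=\vartheta\Big(\frac{m}{R\sqrt E}\Big)\,\vartheta\Big(C_1-\frac HE\Big).
\]
Then $\cA h=0$, $h=1$ on $B$, and $h=0$ on $K'$ for large $R$. On the support of $h$, the bound on $H$ gives $|\p|\leq C\sqrt E$ and $|\q|\leq CR$. The bound on $m$ then gives $|\q|\geq cR$. Hence $|\nabla_\p h|\leq C/\sqrt E$ and $|\nabla_\p h|_\Gamma^2\leq CR^{-b}/E$. Proposition~\ref{prop:speed}(ii) with $z=1$ gives \eqref{eq:target} with $k=1$.
\end{proof}

\begin{proof}[Proof of the remaining assertions in Theorem~\ref{thm:power}]
(iii) Uniform convergence provides a time $t$ and a compact set $K$ such that $P_t(\x,K)\geq1/2$ for all $\x$. If $a<2$, this gives
\[
\tfrac12e^{-C_0R^a}\leq\PP(|\q_0|\geq R,\ \x_t\in K)\leq2^{d/2}e^{-R^2/(16t^2)}
\]
for all large $R$, which is false.

If $\Gamma$ is bounded, normalize $V\geq1$. Then $\cL\log H$ and $|\nabla_\p\log H|_\Gamma^2$ are bounded. So $\log H(\x_t)-\log H(\x)$ has a second moment that is bounded uniformly in the starting point $\x$. Hence $P_t(\x,K)\to0$ as $H(\x)\to\infty$, which is again a contradiction.

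(iv) Let $B=\{|\q|\geq R\}$. Both $\pi(B)$ and $\pi(|\q|\geq R/2)$ are comparable to $R^{-\nu}$. For large $R$, a path from $K'$ to $B$ travels a distance at least $R/2$ inside $\{|\q|\geq R/2\}$. By Markov's inequality and stationarity,
\[
\PP(\x_0\in K',\x_s\in B)\leq\frac{2s}{R}\int_{\{|\q|\geq R/2\}}|\p|\,\dd\pi\leq\frac{Cs}{R}\,\pi(B).
\]
Lemma~\ref{lem:chi}(ii) with $R=Lt$ and $L$ large gives $\chi^2(\rho_t\Vert\pi)\geq ct^{-\nu}$ for every friction coefficient.

If $\Gamma$ is constant, Proposition~\ref{prop:speed}(iii) with $h=\vartheta(|\q|/R)$ bounds the same probability by $CsR^{-2}\pi(B)$. Taking $R=L\sqrt t$ gives $\chi^2(\rho_t\Vert\pi)\geq ct^{-\nu/2}$.
\end{proof}

\end{document}
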